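# Exact conditions for consistent estimation of the SECO matrix from serially dependent extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regionalising compound weather extremes requires a measure of tail dependence, the Sum of Extremal COefficients (SECO), to be estimated for every pair among $d$ pixels from one serially dependent record. Boulin, Di Bernardino, Laloë and Toulemonde state consistency of the empirical SECO for one fixed pair. We give a condition on $d$, the sample size $n$, the number of extremes $k$ and the mixing rate under which the whole matrix is uniformly consistent. Only pairs of pixels need to be strongly mixing. The condition is sufficient for every mixing rate, and necessary for every rate that decays at least polynomially. It reads $\ln d\,\ln n=o(k)$ under geometric mixing, and $d=o(\min\{k^{1+\gamma}/n,\,n^{\gamma/2}\})$ for the rate $m^{-\gamma}$. We then show that a median over time blocks can handle far more pixels, and that no estimator improves on it, up to one constant factor.

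**Keywords:** Compound events, Extremes, High dimensional models, Strong mixing, Uniform consistency.

## Introduction

Storms bring heavy rain and strong wind to many places at once, and they last for several days. The first feature motivates dividing a territory into regions whose extremes are independent. The second complicates the task, because the $k$ largest values at a site may come from far fewer than $k$ events. With thousands of sites, some will have witnessed an unusually long event, and one wrong entry in a similarity matrix can merge two regions. It is therefore useful to know how many sites a record of given length can support.

**Considered setting.** Boulin et al. (2023a) cluster $d=10556$ pixels from $n=6655$ days using the matrix of pairwise empirical SECO values. Their theoretical guarantee, Proposition 2 of the arXiv version, concerns a single pair. It asserts consistency whenever $k\to\infty$ and $k/n\to0$, under $\beta$-mixing (their Condition $\mathcal A$) and a modulus of continuity for the marginal empirical processes (their Condition $\mathcal B$). Its proof lets $k/n$ tend to a positive limit. Appendix E shows that the statement itself fails without a link between $k$ and the mixing rate. We determine that link, and we let $d$ grow with $n$.

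**Related literature.** For independent observations, the theory in fixed dimension is classical (Drees and Huang 1998). Growing dimensions are treated by Goix, Sabourin and Clémençon (2015), Engelke, Lalancette and Volgushev (2021), and Bücher et al. (2026), again under independence. For time series, limit theorems such as those of Davis and Mikosch (2009) keep the dimension fixed and restrict the clustering of extremes.

The closest statistical result is due to Boulin et al. (2023b). They obtain errors of order $\sqrt{\ln d/k}$ from $k$ block maxima, under the much stronger assumption of $\varphi$-mixing at a summable polynomial rate. Under geometric strong mixing, Theorem 2 of Merlevède, Peligrad and Rio (2009) and a union bound lead to the sufficient condition $\ln d\,(\ln n)^2=o(k)$. The inequality of Adamczak (2008) has one logarithm fewer but requires a Markov chain. None of these works determines when uniform consistency holds under a given mixing rate, or what other estimators can achieve.

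**Proposed methodology.** We attach to each mixing rate an effective length for clusters of extremes, and we prove matching upper and lower bounds in terms of it.

The upper bound iterates the first passage argument of Hoffmann-Jørgensen (1974). Removing gaps at every dyadic scale is an idea found in Bryc and Dembo (1996) and Merlevède, Peligrad and Rio (2009). The main lower bound builds a stationary law from signed tilings, with a positivity induction in the spirit of Shearer (1985). The alternative estimator applies the median of means device of Nemirovsky and Yudin (1983), which Lerasle and Oliveira (2011) used for mixing data.

**Structure of the paper.** Section 1 sets up the problem. Section 2 states the two theorems and evaluates them for the usual rates. Section 3 concludes. The positive results are proved in Appendices A and B, and the negative ones in Appendices C, D and E.

## 1. The SECO matrix under serial dependence

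### 1.1 The measure and its empirical counterpart

Let $\mathbf Z_i=(\mathbf Z_i^{(1)},\dots,\mathbf Z_i^{(d)})$, $i\in\mathbb Z$, be stationary. Each pixel $\mathbf Z^{(a)}$ has at most $p$ components, with $p$ fixed. Each component $Z^{(c)}$ has a continuous distribution function $F^{(c)}$, and we put $U_i^{(c)}=1-F^{(c)}(Z_i^{(c)})$. For a set $S$ of components, such as a pixel or a pair of pixels, define
$$\theta_s(S)=\frac1s\,\mathbb P\Big\{\min_{c\in S}U_1^{(c)}<s\Big\},\qquad \hat\theta(S)=\frac1k\sum_{i=1}^n\mathbf 1\Big\{\max_{c\in S}R_i^{(c)}>n-k+\tfrac12\Big\}.$$
Here $R_i^{(c)}$ is the rank of $Z_i^{(c)}$ in the sample, with ties broken arbitrarily. Set
$$\mathrm{SECO}_s(a,b)=\theta_s(a)+\theta_s(b)-\theta_s(a,b),\qquad \widehat{\mathrm{SECO}}(a,b)=\hat\theta(a)+\hat\theta(b)-\hat\theta(a,b).$$
If the law of $\mathbf Z_1$ is in a max-domain of attraction, $\mathrm{SECO}_s(a,b)$ tends to $\mathrm{SECO}(a,b)$ as $s\to0$.

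A *rate* is a nonincreasing sequence $\bar\alpha(m)\in[0,1]$, $m\ge1$, tending to zero. Let $\mathcal P_n$ be the class of processes as above, with $d=d_n\ge2$ pixels, such that for every pair $(a,b)$ and every $m\geq 1$,
$$|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|\le\bar\alpha(m)$$
whenever $A\in\sigma(\mathbf Z_i^{(a)},\mathbf Z_i^{(b)}:i\le0)$ and $B\in\sigma(\mathbf Z_i^{(a)},\mathbf Z_i^{(b)}:i\ge m)$. Nothing is assumed about the mixing of the whole field or about the clustering of extremes. Throughout, $k=k_n\to\infty$ and $t=k/n\to0$.

**Definition 1.** An estimator $T_n$ is *uniformly consistent* over $\mathcal P_n$ if, for every $\delta>0$,
$$\sup_{\mathbb P\in\mathcal P_n}\mathbb P\Big\{\max_{a\ne b}|T_n(a,b)-\mathrm{SECO}_{t}(a,b)|>\delta\Big\}\longrightarrow0 .$$

The target may be replaced by its limit whenever $\max_{a\neq b}|\mathrm{SECO}_t(a,b)-\mathrm{SECO}(a,b)|\to0$. This is automatic for a fixed law in a max-domain of attraction.

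Our negative results hold on a subclass $\mathcal P_n^0\subset\mathcal P_n$. Its members have univariate pixels, pairwise $\beta$-mixing coefficients at most $\bar\alpha$, and $|\mathrm{SECO}_s-\mathrm{SECO}|\le s$ for all pairs and all $s\le t$. These results are thus caused neither by bias nor by the choice of $\alpha$-mixing.

### 1.2 An effective length for clusters of extremes

Write $\bar\alpha^{-1}(s)=\min\{m\ge1:\bar\alpha(m)\le s\}$. For $0<\eta\le1/e$ and $u\ge1$, define $M=M_1+M_2$ by
$$M_1(\eta,u)=\sup_{1\le x\le u}\frac{\bar\alpha^{-1}(\eta e^{-x})}{x},\qquad M_2(\eta,u)=\sum_{m:\ e^{-u}<\bar\alpha(m)\le\eta}\frac1{\ln(1/\bar\alpha(m))}.$$
Informally, $uM(\eta,u)$ is the number of additional exceedances of a level $\eta$ that serial dependence can produce with probability $e^{-u}$. The term $M_1$ accounts for separate clusters of a common length. The term $M_2$ accounts for a single long run assembled across many time scales.

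## 2. Ranges of uniform consistency

### 2.1 The empirical SECO

Each of the Conditions $\mathcal C$ to $\mathcal F$ is required for every fixed $\varepsilon\in(0,1/e]$.

**Condition $\mathcal C$.** With $u=\ln(d/\varepsilon)$, we have $u\,M(\varepsilon k/n,u)=o(k)$.

**Condition $\mathcal D$.** We have $d^2\,\bar\alpha(\lceil\varepsilon n\rceil)\to0$.

**Theorem 1.**

1. *For any rate, Conditions $\mathcal C$ and $\mathcal D$ imply that $\widehat{\mathrm{SECO}}$ is uniformly consistent over $\mathcal P_n$.*
2. *Suppose that $d$ is bounded, or that $\bar\alpha(m)=O(m^{-\gamma})$ for some $\gamma>0$. If $\widehat{\mathrm{SECO}}$ is uniformly consistent over $\mathcal P_n^0$, then Conditions $\mathcal C$ and $\mathcal D$ hold.*

Although the matrix has about $d^2$ entries, Condition $\mathcal C$ involves only $d$. A short burst of joint exceedances is already visible in a single pixel, so only dependence at lags of order $n$ has to be controlled pair by pair.

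For bounded $d$, Condition $\mathcal D$ is automatic and $M_2$ eventually vanishes. Condition $\mathcal C$ then becomes
$$\frac nk\,\bar\alpha(\lceil\varepsilon k\rceil)\longrightarrow0\quad\text{for every }\varepsilon>0 .$$
This is the corrected and sharp form of Proposition 2 in Boulin et al. (2023a). It needs only $\alpha$-mixing and dispenses with their Condition $\mathcal B$. For any rate, it holds when $k/n\to0$ slowly enough.

### 2.2 An alternative estimator using medians

Cut the record into $K=\lceil K_0\ln d\rceil$ consecutive blocks of length $\lfloor n/K\rfloor$. In each block, compute the empirical SECO from the ranks within that block, with $\lfloor k/K\rfloor$ extremes. Let $\widetilde{\mathrm{SECO}}(a,b)$ be a median of the $K$ values. This estimator does not use $\bar\alpha$. The numbers $K_0$, $\eta_0$ and $c_0$ are absolute positive constants, fixed in Appendix B.

**Condition $\mathcal E$.** We have $\ln d\cdot\bar\alpha^{-1}(\varepsilon k/n)=o(k)$.

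**Condition $\mathcal F(c)$.** With $u=\ln(d^2/\varepsilon)$, we have $u\,M(\eta_0,u)\le cn$ for all large $n$.

**Theorem 2.**

1. *For any rate, Conditions $\mathcal E$ and $\mathcal F(c_0)$ imply that $\widetilde{\mathrm{SECO}}$ is uniformly consistent over $\mathcal P_n$.*
2. *Suppose that $\bar\alpha(m)=O(m^{-\gamma})$ for some $\gamma>0$. If some estimator is uniformly consistent over $\mathcal P_n^0$, then Conditions $\mathcal E$ and $\mathcal F(C_0)$ hold, where $C_0$ depends only on $\bar\alpha$.*

### 2.3 Results for the usual rates

The two theorems give the following ranges. Every entry is necessary and sufficient, except that the two constants $c$ differ between the necessary and the sufficient statement.

| Rate $\bar\alpha(m)$ | Empirical SECO | Median SECO, and best possible |
|---|---|---|
| zero for large $m$ | $\ln d=o(k)$ | the same |
| $e^{-m^\gamma}$, $\gamma>1$ | $\ln d\,\{\ln(n/k)\}^{1/\gamma}=o(k)$ | the same |
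| $e^{-m}$ | $\ln d\,\ln n=o(k)$ | $\ln d\,\ln(n/k)=o(k)$ and $\ln d\le cn/\ln n$ |
| $e^{-m^\gamma}$, $\gamma<1$ | $\ln d\,\{\ln(n/k)\}^{1/\gamma}=o(k)$ and $\ln d=o(k^\gamma)$ | $\ln d\,\{\ln(n/k)\}^{1/\gamma}=o(k)$ and $\ln d\le cn^\gamma$ |
| $m^{-\gamma}$ | $d=o(k^{1+\gamma}/n)$ and $d=o(n^{\gamma/2})$ | $(\ln d)^\gamma=o(k^{1+\gamma}/n)$ and $d=o(n^{\gamma/2})$ |

To check the table, put $L=\ln(1/\eta)$. In the first line $M\asymp1$. For $e^{-m^\gamma}$ with $\gamma\ne1$, we have $M\asymp L^{1/\gamma}+u^{1/\gamma-1}$. For $m^{-\gamma}$, we have $uM\asymp(e^u/\eta)^{1/\gamma}$. For $e^{-m}$, we have $M\asymp L+\ln u$. Separating the cases $u\le\sqrt k$ and $u>\sqrt k$ then shows that $u\{\ln(n/k)+\ln u\}=o(k)$ is equivalent to $u\ln n=o(k)$.

The gain from medians can be large. With $\bar\alpha(m)=m^{-2}$ and $k\sim n^{2/5}$, the empirical matrix is uniformly consistent exactly when $d=o(n^{1/5})$. The median matrix is uniformly consistent when $d=o(n)$, and no estimator goes further.

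## 3. Conclusion and perspectives

The number of pixels that the empirical SECO can handle is determined by Conditions $\mathcal C$ and $\mathcal D$. Part of this limitation belongs to the estimator. One episode of length about $k$ is enough to mislead it, whereas misleading the median takes episodes spread over a fixed fraction of the record.

The results apply directly to clustering. Suppose that the SECO vanishes between groups, is at least a fixed $\kappa>0$ within groups, and that the bias vanishes uniformly. Within its range, either matrix thresholded at $\kappa/2$ then returns the groups with probability tending to one.

Three questions remain open. We have not identified the best constant in Condition $\mathcal F$. The converse statements for growing $d$ are not proved for rates slower than every power. Finally, $K_0$ has not been optimised, and applications would need a data-driven number of blocks.

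## Appendix A. Deviations of counts of rare events

All intervals are intervals of integers. In this appendix $C$ denotes absolute constants.

**Proposition 1.** *There is an absolute constant $C_1\ge1$ with the following property. Let $(X_i)$ be stationary and $\{0,1\}$-valued, with $\alpha$-mixing coefficients at most $\bar\alpha$ and $\mathbb EX_1\le q\le1$. Let $0<\eta\le\min(q,1/e)$ and $u\ge1$. With probability at least $1-e^{-u}$, every interval $I\subset[1,n]$ satisfies*
$$\Big|\sum_{i\in I}(X_i-\mathbb EX_i)\Big|\le C_1\Big\{\eta n+\frac q\eta\,u\,M(\eta,u)\Big\}.$$

*Proof.* Put $w=\min\{u,\max(1,\ln(1/q))\}$. Choose $J\ge0$ so that $u_0=2^{-J}u\in[w,2w)$, and set $u_j=2^ju_0$. Let
$$g=\bar\alpha^{-1}(\eta e^{-u_0})\le u_0M_1,\qquad \lambda=c\eta/(qM_1),$$
where $c\le1/12$ is a small absolute constant. Note that $M_1\ge1$ and $\lambda g\le u_0/2$.

*Step 1: one block.* Let $Y=X_1+\dots+X_g$ and $m=\lceil M_1\rceil$. Take $y=rm$, with $r\ge1$ an integer and $3y\le g$. If $Y\ge3y$, each of the first $y$ indices $i$ with $X_i=1$ satisfies $\sum_{l=i+y}^gX_l\ge y$. Mixing and Markov's inequality give
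$$y\,\mathbb P(Y\ge3y)\le g\{q\cdot gq/y+\bar\alpha(y)\}.$$
Here $r\le u_0/3\le\min(u,2w/3)$. Hence $\bar\alpha(y)\le\eta e^{-r}$ and $gq/y\le2we^{1-w}\le Ce^{-r}$. It follows that $\mathbb P(Y\ge3rm)\le Cgqe^{-r}/m$ for all $r\ge1$. Since $3\lambda m\le1/2$,
$$\mathbb E[Y^2e^{\lambda Y}]\le3me^{1/2}gq+Cgqm\sum_{r\ge1}(r+1)^2e^{-r/2}\le CgqM_1 .$$
Using $e^z\le1+z+z^2e^{|z|}/2$ and taking $c$ small enough, we obtain
$$\ln\mathbb Ee^{\pm\lambda(Y-\mathbb EY)}\le\tfrac12\lambda^2\,\mathbb E[Y^2e^{\lambda Y}]\le\lambda g\eta. \tag{1}$$

*Step 2: a maximal inequality.* Let $S_j=\sum_{i=1}^j(X_i-\mathbb EX_i)$. We claim that, for $H\ge1$ and $x>0$,
$$\mathbb P\Big\{\max_{j\le H}|S_j|>g+2H\eta+4x\Big\}\le4e^{-\lambda x}+8H\eta e^{-u_0/2}/x. \tag{2}$$
Fix a sign. For $r\le H/g$, put
$$V_r=e^{\pm\lambda(S_{rg}-S_{(r-1)g})},\qquad\mathcal G_r=\sigma(X_i:i\le(r-2)g),\qquad\Delta_r=|\mathbb E[V_r\mid\mathcal G_r]-\mathbb EV_r|.$$
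We have $\mathbb E\Delta_r=2\,\mathrm{Cov}(V_r,\mathbf 1_G)$ with $G=\{\mathbb E[V_r\mid\mathcal G_r]>\mathbb EV_r\}$. The range of $V_r$ has length at most $\lambda ge^{\lambda g}$. Integrating the mixing bound over the level sets of $V_r$ gives $\mathbb E\Delta_r\le2\lambda g\eta e^{-u_0/2}$. As $\mathbb EV_r\ge1$, inequality (1) gives $\ln\mathbb E[V_r\mid\mathcal G_r]\le\lambda g\eta+\Delta_r$.

Restrict $r$ to one parity. The products of $V_r/\mathbb E[V_r\mid\mathcal G_r]$ form a positive martingale of mean one, whose maximum exceeds $e^{\lambda x}$ with probability at most $e^{-\lambda x}$. Also, $\sum_r\Delta_r>\lambda x$ has probability at most $2H\eta e^{-u_0/2}/x$. Outside these two events, all signed partial sums over blocks of this parity are at most $H\eta+2x$. Two signs, two parities and one incomplete block yield (2).

*Step 3: squaring a probability.* Fix a sign and let $\xi_i=\pm(X_i-\mathbb EX_i)$. For $\nu\ge0$, let $D_\nu(I)$ be the maximum of $\sum_{i\in I'}(\xi_i-\nu)$ over subintervals $I'\subset I$, including the empty one. For $x\ge0$ and any integer $h\ge1$,
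$$\mathbb P\{D_\nu(I)>2x+2h\}\le\mathbb P\{D_\nu(I)>x\}^2+|I|\,\bar\alpha(h)/h. \tag{3}$$
Indeed, cut $I$ into consecutive blocks of length $h$. Let $T$ be the first $r$ for which $D_\nu$ of the first $r$ blocks exceeds $x$. In any subinterval, the part before block $T$ contributes at most $x$, and blocks $T$ and $T+1$ contribute at most $2h$. On the event in (3), $D_\nu$ of the part of $I$ after block $T+1$ therefore exceeds $x$. Apply the mixing bound for each of the at most $|I|/h$ possible values of $T$, and sum.

*Step 4: iteration.* Let $A$ be a large absolute constant, and set
$$\Sigma=\sum_{j=1}^J\frac{\bar\alpha^{-1}(\eta e^{-u_j})}{u_j},\qquad B=\frac{\eta n}u+\frac1\lambda+\Sigma,\qquad x_0=Au_0B,\qquad \nu_j=A\eta(2-2^{-j}),$$
$$g_j=\bar\alpha^{-1}(\eta e^{-u_{j+1}})+\lceil2^{j/2}x_0\rceil,\qquad x_{j+1}=2x_j+2g_j,\qquad h_j=4^j\Big\lceil\frac{18x_0}{A\eta}\Big\rceil\le\frac{19\cdot4^jx_0}{A\eta}.$$
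For $j\le J$ we have $2^{-j}x_j=x_0+\sum_{i<j}2^{-i}g_i\le x_0+2u_0\Sigma+7x_0\le9x_0$. Hence $(\nu_{j+1}-\nu_j)h_j\ge x_j$.

Let $P_j=\mathbb P\{D_{\nu_j}([1,4h_j])>x_j\}$. We show by induction that
$$P_j\le e^{-u_j/2}/128,\qquad 0\le j\le J. \tag{4}$$
For $j=0$, use $D_{\nu_0}\le2\max|S_j|$ and (2) with $H=4h_0$ and $x=x_0/32$. For large $A$ this gives $P_0\le4e^{-Au_0/32}+CA^{-1}e^{-u_0/2}$, which implies (4).

For the induction step, cover $[1,16h_j]$ by seven windows of length $4h_j$, each shifted by $2h_j$ from the previous one. Suppose $D_{\nu_j}\le x_j$ on every window. A subinterval of length at most $2h_j$ lies in a window. A longer one splits into pieces with lengths between $h_j$ and $2h_j$. With drift $\nu_{j+1}$, each such piece contributes at most $x_j-(\nu_{j+1}-\nu_j)h_j\le0$. Thus $D_{\nu_{j+1}}([1,16h_j])\le x_j$. Now (3) with $h=g_j$ gives
$$P_{j+1}\le(7P_j)^2+304A^{-1}2^{3j/2}e^{-u_{j+1}}.$$
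Since $2^{3j/2}e^{-u_{j+1}/2}\le2^{3j/2}e^{-2^j}\le1$, both terms are at most $e^{-u_{j+1}/2}/256$ for large $A$. This proves (4).

We have $4h_J\ge uB/\eta\ge n$. Apply (3) to $[1,n]$ with $x=x_J$ and $h=\bar\alpha^{-1}(\eta e^{-u})+\lceil4\eta n\rceil$. Except with probability $P_J^2+e^{-u}/4\le e^{-u}/2$, every interval sum of the $\xi_i$ is at most $2x_J+2h+2A\eta n\le CuB$. This applies to both signs.

*Step 5: the size of $\Sigma$.* Assume $J\ge1$ and put $L=\ln(1/\eta)$. Then $w=\max(1,\ln(1/q))$, so $L\le wq/\eta$. At most $1+\log_2(q/\eta)$ terms of $\Sigma$ have $u_j\le L$ or $j=J$, and each is at most $M_1$. The other terms have $L<u_j\le u/2$, so
$$\bar\alpha^{-1}(\eta e^{-u_j})\le\bar\alpha^{-1}(\eta)+\#\{m:e^{-2u_j}<\bar\alpha(m)\le\eta\}.$$
Dividing by $u_j$ and exchanging the sums bounds their total by $M_1+4M_2$. Hence $uB\le\eta n+C(q/\eta)uM$, as required. ∎

## Appendix B. Consistent estimation of the SECO matrix

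*Proof of Theorem 1, part 1.* Fix $\delta\in(0,1/2)$ and $\varepsilon\le\delta^2/(2C_1)$. For $S$ contained in a pair of pixels, let
$$X_i^\pm(S)=\mathbf 1\Big\{\min_{c\in S}U_i^{(c)}<(1\pm\delta)t\Big\}.$$
Then $|n\,\mathbb EX_1^\pm(S)-k\theta_t(S)|\le2p\delta k$. Apply Proposition 1 with $q=4pt$, $\eta=\varepsilon t$ and $u=\ln(d/\varepsilon)$. By Condition $\mathcal C$, for large $n$ and uniformly over $\mathcal P_n$,
$$\mathbb P\Big\{\max_{I\subset[1,n]}\Big|\sum_{i\in I}\big(X_i^\pm(S)-\mathbb EX_i^\pm(S)\big)\Big|>\delta^2k\Big\}\le\varepsilon/d. \tag{5}$$

Let $G$ be the event that the deviation in (5) occurs for no single component and no single pixel, with either sign. Then $\mathbb P(G^c)\le2(p+1)\varepsilon$. On $G$, each component has at most $k$ values $U_i^{(c)}$ below $(1-\delta)t$ and at least $k$ below $(1+\delta)t$. Hence, whatever the ties,
$$\sum_{i=1}^nX_i^-(S)\le k\hat\theta(S)\le\sum_{i=1}^nX_i^+(S)\quad\text{for all }S. \tag{6}$$
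This settles single pixels.

For pairs, cut $[1,n]$ into at most $2/\delta$ intervals of length $\lceil\delta n\rceil$, the last possibly shorter. Call an interval *bad* for a pair and a sign if the corresponding centred sum over it exceeds $\delta^2k$ in absolute value. By (5) and mixing, the probability that some pair and sign have two nonadjacent bad intervals is at most
$$4\delta^{-2}d^2\{(\varepsilon/d)^2+\bar\alpha(\lceil\delta n\rceil)\}=4\delta^{-2}\varepsilon^2+o(1),$$
where we used Condition $\mathcal D$. Otherwise, each pair and sign has at most two bad intervals.

The count of a pair is at most the sum of the counts of its two pixels. On $G$, any one interval therefore contributes at most $10p\delta k$ in absolute value. The centred sum over $[1,n]$ is then at most $(20p+2)\delta k$ in absolute value. By (6), $|\hat\theta(S)-\theta_t(S)|\le24p\delta$ for all pixels and pairs. Since $\varepsilon$ and then $\delta$ can be taken arbitrarily small, the result follows. ∎

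*Proof of Theorem 2, part 1.* Take $\eta_0=1/(8+8C_1)$, $K_0=72C_1$ and $c_0=1/(16C_1)$. Put $n'=\lfloor n/K\rfloor$ and $k'=\lfloor k/K\rfloor$.

Condition $\mathcal E$ gives $k'\to\infty$, $t':=k'/n'\sim t$, and $\bar\alpha^{-1}(\varepsilon t')=o(k')$ for every $\varepsilon$. Also, $|\theta_{t'}(S)-\theta_t(S)|\le4p|t'-t|/t\to0$. Fix $\delta>0$ and a pair. Let $X_j$ indicate that the estimate from block $j$ differs from $\mathrm{SECO}_t$ by more than $\delta$. The preceding proof, applied with $(n',k',2)$ in place of $(n,k,d)$, shows that $\mathbb EX_j\to0$ uniformly over pairs and over $\mathcal P_n$.

Along a subsequence on which $d$ is bounded, a union bound concludes. We may therefore assume $d\to\infty$, so that $u=\ln(d^2/\varepsilon)\le3\ln d$ eventually.

The sequence $(X_j)$ is stationary with rate $\bar\alpha'(j)=\bar\alpha((j-1)n'+1)$. Its effective lengths at $(\eta_0,u)$ satisfy
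$$M_1'\le2+M_1/n',\qquad M_2'\le1+M_2/n'.$$
For the second bound, every summand of $M_2'$ after the first is at most the average of the $n'$ summands of $M_2$ that end at the same lag. Apply Proposition 1 with $q=\eta=\eta_0$, and use Condition $\mathcal F(c_0)$. Except with probability $\varepsilon/d^2$,
$$\sum_{j\le K}X_j\le(1+C_1)\eta_0K+3C_1u+C_1c_0n/n'\le3K/8 .$$
The median is then within $\delta$ of its target. A union bound over pairs ends the proof. ∎

## Appendix C. Mixing sequences with long runs

We use two standard facts. First, $\beta$-mixing coefficients are subadditive over independent sequences (Bradley 2005, Section 5). Second, if the future after lag $m$ coincides, except with probability $\rho$, with a copy independent of the past, then $\beta(m)\le\rho$.

Call $(Y_i)$ *admissible* if it is stationary, $\{0,1\}$-valued, and $\beta_Y\le\bar\alpha/2$.

The *cluster sequence* with parameters $(m,\pi)$ is $Y_i=\max_{i-m<s\le i}B_s$, where the *starts* $B_s$ are independent Bernoulli$(\pi/m)$ variables and $\pi\le1/2$. It satisfies $\pi/2\le\mathbb EY_1\le\pi$. Resampling the $B_s$ with $s\le0$ shows that $\beta_Y\le2\pi$, and that $\beta_Y$ vanishes from lag $m$ on. Hence
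$$\text{the cluster sequence is admissible if } m\le\bar\alpha^{-1}(4\pi). \tag{7}$$
These sequences account for $M_1$. The next result accounts for $M_2$.

**Proposition 2.** *Suppose that $\bar\alpha(m)=O(m^{-\gamma})$ with $\gamma>0$, and put $C_3=32000$. There is $C_2\ge1$, depending only on $\bar\alpha$, with the following property. Whenever $M_2(\eta,u)\ge C_2M_1(\eta,u)$, some admissible sequence satisfies $\mathbb EY_1\le\eta^2$ and*
$$\mathbb P(Y_1=\dots=Y_R=1)\ge\exp\{-u/4-C_3R/M_2(\eta,u)\}\quad\text{for all }R\ge1.$$

The construction is isolated in a lemma.

**Lemma 1.** *Let $\ell_0<\dots<\ell_J$ and $g_0\le\dots\le g_J$ be powers of two, with $g_0=\ell_0$ and $g_j\le\ell_j$. Let $s_0\ge\dots\ge s_J>0$ with $s_J\le1$, and put $\Gamma_j=s_jg_j$. Assume*
$$E_j:=\sum_{i=1}^j(s_{i-1}-s_i)\ell_i\le\Gamma_j/12\ \text{ for all }j,\qquad\sum_je^{-\Gamma_j/2}\le s_J/16. \tag{8}$$
*Put $\rho_j=\ell_j2^{1+\ell_j/g_j}e^{-s_j\ell_j}$. Then there is a stationary $\{0,1\}$-valued sequence with*
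$$\mathbb EY_1\le\sum_j\rho_j,\qquad\beta_Y(m)\le2\sum_{j:\,2g_j>m}\rho_j,\qquad\mathbb P(Y_1=\dots=Y_R=1)\ge e^{-s_J(R+2\ell_J)}.$$

*Proof.* A *trivial tile* has length one and carries the point mass $\delta_0$. A *tile of level $j$* has length $\ell_j$, is divided into blocks of length $g_j$, and carries the signed measure
$$\mu_j=2e^{-s_j\ell_j}\,(\delta_{1^{g_j}}-\delta_{0^{g_j}})^{\otimes\ell_j/g_j}.$$
Here $1^g$ and $0^g$ denote constant words. The total variation norm of $\mu_j$ is $\rho_j/\ell_j$, and summing out any one block gives zero.

For a finite interval $I$, let $W_I$ be the sum, over all tilings of $I$, of the product of the tile measures. Its total mass is one. Write $W(\omega)$ for the mass of a word $\omega$, with $W=1$ on the empty word.

*Positivity.* We prove by induction on the length of the words that $W\ge0$ and
$$W(\omega0)\ge e^{-s_J/4}W(\omega),\qquad W(\omega1^{\ell_i})\ge e^{-s_i\ell_i}W(\omega). \tag{9}$$
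First note a consequence of (9). Append a run of ones whose length $R$ is a multiple of $\ell_0$, using the lengths $\ell_j,\ell_{j-1},\dots,\ell_0$ greedily. This multiplies $W$ by at least
$$\exp\Big\{-s_jR-\sum_{i=1}^j(s_{i-1}-s_i)(R\bmod\ell_i)\Big\}\ge e^{-s_jR-E_j}. \tag{10}$$

Now take $\sigma=0$ with $w=1$, or $\sigma=1^{\ell_i}$ with $w=2e^{-s_i\ell_i}$. Expand $W(\omega\sigma)$ according to the last tile. One term is $wW(\omega)$. Every other nonzero term has the form $\mu_j(\tau)W(\omega^\circ)$, where $\omega\sigma=\omega^\circ\tau$ and $\tau$ has length $\ell_j$.

Such a term can be negative only if $\tau$ is constant on blocks and has $r\ge1$ zero blocks. In that case $\tau=\tau'\sigma$ and $\omega=\omega^\circ\tau'$. The word $\tau'$ has at most $rg_j$ zeros and at most $r+1$ runs of ones, whose lengths are multiples of $\ell_0$. If $\sigma=1^{\ell_i}$, then $i<j$ and $w\ge e^{-s_j\ell_i-E_j}$. Since $\tau$ has $\ell_j-rg_j$ ones, the induction hypothesis, (10) and (8) give
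$$wW(\omega)\ge W(\omega^\circ)\exp\{-s_j(\ell_j-rg_j)-(r+2)E_j-r\Gamma_j/4\}\ge W(\omega^\circ)\,e^{-s_j\ell_j+\Gamma_j/2}.$$
The term is therefore at least $-2e^{-\Gamma_j/2}wW(\omega)$. Summing over $j$ gives $W(\omega\sigma)\ge(1-s_J/8)\,wW(\omega)$, which implies (9).

A nonempty word that ends neither in $0$ nor in $1^{\ell_0}$ has mass zero. This completes the induction, and each $W_I$ is a probability measure.

*Stationarity.* Extending $I$ by one site on the right turns $W_I$ into $W_I\otimes\delta_0$ plus terms that end with some $\mu_j$. These terms vanish when the last $g_J$ coordinates are summed out. The same holds on the left. The marginal of $W_I$ on a window therefore does not depend on $I$, provided $I$ extends at least $g_J$ sites beyond the window on each side. These marginals are consistent and translation invariant, so they define a stationary sequence $Y$.

*The three bounds.* Splitting $W_I$ according to the tile that covers site $1$ gives $\mathbb EY_1\le\sum_j\rho_j$.

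For the run, round $R$ up to a multiple $R'$ of $\ell_J$. By (9), $W(\omega1^{R'}0^{g_J})\ge e^{-s_J(R+2\ell_J)}W(\omega)$. Summing over all words $\omega$ of length $g_J$ gives the claim.

For mixing, let $v=\lfloor m/2\rfloor$. The tilings in which no tile contains both $v$ and $v+1$ add up to a product of two probability measures. Those in which a tile of level $j$ contains both add up to a signed measure of norm at most $\rho_j$. If $2g_j\le m$, the block containing $v$ lies in $[1,m-1]$, so this signed measure vanishes once those sites are summed out. On every finite window, the joint law of past and future is thus within norm $\sum_{2g_j>m}\rho_j$ of a product law. It is then within three times this amount of the product of its own marginals. Since $\beta$ is half the latter norm, the bound follows. ∎

*Proof of Proposition 2.* Write $L=\ln(1/\eta)$, $\psi(m)=\ln(1/\bar\alpha(m))$ and $G(x)=\#\{m:\psi(m)<x\}$. By taking $C_2$ large, we make both $M_2$ and $M_2/M_1$ as large as needed.

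*Discarding the extreme scales.* For $1\le x\le u$ we have $G(x)\le xM_1$. The terms of $M_2$ with $\psi(m)$ in any range $[y,2y)$, $y\ge 1$, therefore add up to at most $2M_1$. Put
$$x_-=10^4(L+\ln M_2),\qquad x_+=10^{-4}u.$$
The terms with $m\le\sqrt{M_2}$ add up to at most $\sqrt{M_2}$. By polynomial decay, all other terms have $\psi(m)\ge c(L+\ln M_2)$, with $c>0$ depending only on $\bar\alpha$. Those among them with $\psi(m)\notin[x_-,x_+/2)$ lie in a bounded number of dyadic ranges. Hence
$$\sum_{m:\ x_-\le\psi(m)<x_+/2}1/\psi(m)\ge M_2/2 .$$
It follows that $\sum_xG(x)/x\ge M_2/4$, where $x$ runs over the powers of two in $[x_-,x_+]$.

*Choosing the levels.* For each such $x$ with $G(x)\ge2$, let $g$ be the largest power of two with $2g\le G(x)$. For each value of $g$, keep only the smallest $x$. We obtain strictly increasing sequences of powers of two, $(x_j)$ and $(g_j)$, such that
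$$\bar\alpha(m)>e^{-x_j}\quad\text{for }m\le2g_j. \tag{11}$$
The numbers $y_j=g_j/x_j\le M_1$ add up to at least $(M_2/4-1)/8\ge M_2/40$. Let $\Sigma_j$ be their partial sums, and stop at the first index $J$ with $\Sigma_J\ge M_2/40$. Then $\Sigma_J\le M_2$.

Relabel as $0$ the last index with $y_j\ge\Sigma_j/200$, which exists because the first index qualifies. Drop the earlier indices without changing the numbers $\Sigma_j$. Set $s_j=800/\Sigma_j$ and $\ell_0=g_0$. For $j\ge1$, let $\ell_j$ be the least power of two not below $x_j\Sigma_j/200$, a number that exceeds $g_j$. The $\ell_j$ increase strictly, and for all $j\ge0$,
$$4x_j\le s_j\ell_j\le800x_j,\qquad\ell_j\le x_jM_2,\qquad 800/M_2\le s_J\le C_3/M_2\le1 .$$

*Checking (8).* For $j\ge1$ we have $\Sigma_{j-1}\ge0.995\,\Sigma_j$. Therefore $\Gamma_j\ge\frac32\Gamma_{j-1}$ and
$$(s_{j-1}-s_j)\ell_j=s_jy_j\ell_j/\Sigma_{j-1}\le\Gamma_j/99 .$$
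So $E_j\le\Gamma_j/33$. Since $\Gamma_0\ge4x_-$, we also have $\sum_je^{-\Gamma_j/2}\le2e^{-2x_-}\le s_J/16$. Lemma 1 applies.

*Conclusion.* As $\ell_j/g_j=s_j\ell_j/\Gamma_j\le s_j\ell_j/4$ and $x_j\ge x_-$, we get
$$\rho_j\le2x_jM_2e^{-3x_j}\le e^{-2x_j}.$$
Hence $\mathbb EY_1\le2e^{-2x_-}\le\eta^2$. If $j$ is the least index with $2g_j>m$, then $\beta_Y(m)\le4e^{-2x_j}\le\bar\alpha(m)/2$ by (11). If there is no such index, $\beta_Y(m)=0$. Finally, $2s_J\ell_J\le1600x_+\le u/4$, which gives the bound for runs. ∎

## Appendix D. Necessity of the conditions

We use three devices. In the proofs, $n$ is large and runs along a subsequence on which the condition under study fails.

**The pair model $Q(Y,s)$.** Let $Y$ be a stationary $\{0,1\}$-valued sequence and let $s\in\{t,1\}$. Let $V_i,V_i'$ be independent uniform variables, independent of $Y$. The two pixels equal $(-sV_i,-sV_i)$ when $Y_i=1$, and $(-V_i,-V_i')$ otherwise.

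Put $y=\mathbb EY_1$ and $D=y/s+1-y\ge1$. For $z\le s$, each pixel exceeds $-z$ with probability $Dz$, and both do with probability $yz/s+(1-y)z^2$. Hence
$$\mathrm{SECO}=\frac y{sD},\qquad0\le\mathrm{SECO}_r-\mathrm{SECO}\le r\quad(r\le t). \tag{12}$$
Take $\lfloor d/2\rfloor$ independent pair models built on admissible sequences, and add one independent i.i.d. pixel if $d$ is odd. The resulting process belongs to $\mathcal P_n^0$.

**The copy model.** Let $m\le2n$ and $\kappa\le1/6$. At each time, independently, an episode of length $m$ starts with probability $\kappa/n$ and receives a uniformly chosen pair $a<b$ as its label. Start from pixels that are independent and uniform on $(-1,0)$ across space and time. Whenever exactly one episode covers time $i$, overwrite $Z_i^{(b)}$ by $Z_i^{(a)}$, where $(a,b)$ is its label.

Each pair then follows $Q(Y^{ab},1)$, where $Y^{ab}$ indicates copying with that label. Its SECO is at most $2\kappa$. Resampling the episodes that start at times $\le0$ leaves $Y^{ab}$ unchanged from time $m$ on. It changes $Y^{ab}$ at a positive time only if an episode labelled $(a,b)$ starts in $(-m,m)$ in one of the two versions. This has probability at most $32\kappa/d^2$. Hence the copy model belongs to $\mathcal P_n^0$ whenever
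$$32\kappa\le d^2\bar\alpha(m). \tag{13}$$

**A testing bound.** Let $Q_0,Q_1$ be pair models built on admissible sequences, and let $c\in(0,1)$ be fixed. Suppose that their SECO values differ by at least $c$, and that their laws on $[1,n]$ satisfy $Q_1\ge(c/d)Q_0$. Then no estimator is uniformly consistent over $\mathcal P_n^0$.

Indeed, give each of the $\lfloor d/2\rfloor$ pairs an independent fair type in $\{0,1\}$. By (12), a uniformly consistent estimator would identify all types with probability tending to one. But the Bayes rule acts pair by pair, and it succeeds with probability at most $(1-c/(2d))^{\lfloor d/2\rfloor}\le e^{-c/6}$.

*Proof of Theorem 1, part 2.* Suppose that Condition $\mathcal C$ fails for some $\varepsilon$. Put $\eta=\varepsilon t$ and $u=\ln(d/\varepsilon)$. We first find a fixed $\delta\in(0,1)$ and admissible sequences with
$$\mathbb EY_1\le\delta t/10,\qquad\mathbb P\Big\{\sum_{i=1}^nY_i\ge\delta k\Big\}\ge\frac{\varepsilon^2}{120\,d}. \tag{14}$$
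For some fixed $c>0$, one of the following two cases holds along a subsequence. When $d$ is bounded, $M_2$ eventually vanishes and only the first is needed.

*Case 1: $uM_1>ck$.* Pick $x\in[1,u]$ with $m_*:=\bar\alpha^{-1}(\eta e^{-x})\ge ckx/u$. Take the cluster sequence with $m=\min(m_*,\lceil\delta k\rceil)$ and $\pi=\delta\eta e^{-x}/10$. It is admissible by (7).

Let $R=\lceil\delta k/m\rceil$, so that $\delta k\le Rm\le3\delta k=o(n)$. Take $R$ disjoint segments of $[1,n]$ of length $\lfloor n/R\rfloor$. Each offers at least $n/(2R)$ positions for a cluster lying inside it. These are used independently across segments, each segment containing a cluster with probability at least
$$1-e^{-n\pi/(2Rm)}\ge\varepsilon e^{-x}/120 .$$
If $R=1$, this gives (14). If $R\ge2$, then $m=m_*$ and $R\le3\delta u/(cx)$. For small $\delta$ we get $(\varepsilon e^{-x}/120)^R\ge e^{-u}$, and (14) follows again.

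*Case 2: $M_2\ge C_2M_1$ and $uM_2\ge ck$.* Apply Proposition 2 with $R=\lceil\delta k\rceil$. For small $\delta$, the run has probability at least $\exp(-u/4-2C_3\delta u/c)\ge e^{-u}$. Moreover $\eta^2=o(t)$, so (14) holds.

Now take $\lfloor d/2\rfloor$ independent copies of $Q(Y,t)$. By (14), with probability bounded away from zero some copy has $N=\sum_{i=1}^nY_i\ge\delta k$. Condition on all the sequences $Y$, consider such a copy, and put $z=tk/\{2(N+k)\}$. The number of exceedances of $-z$ in either pixel has mean at most $k/2$. The number of joint exceedances has mean at least $Nz/t\ge\delta k/4$.

All three counts are sums of independent Bernoulli variables, with variance at most $k$. By Chebyshev's inequality, with conditional probability tending to one, each pixel has at most $k$ exceedances and at least $\delta k/5$ of them are joint. Then $\widehat{\mathrm{SECO}}\ge\delta/5$, whereas $\mathrm{SECO}_t\le\delta/10+t$ by (12). Uniform consistency fails.

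Suppose next that Condition $\mathcal D$ fails for some $\varepsilon$. Take the copy model with $m=\lceil\varepsilon n\rceil$ and a fixed $\kappa\le\varepsilon/12$ that satisfies (13). With probability at least $\kappa/4$, exactly one episode meets $[1,n]$ and it lies inside $[1,n]$. For its pair, the same argument with $z=t/2$ gives $\widehat{\mathrm{SECO}}\ge\varepsilon/3$ with conditional probability tending to one. But $\mathrm{SECO}_t\le\varepsilon/6+t$. ∎

*Proof of Theorem 2, part 2.* Suppose that Condition $\mathcal E$ fails, so that $m=\bar\alpha^{-1}(\varepsilon t)\ge ck/\ln d$ for some fixed $c\le1/2$. Take the cluster sequence with parameters $m$ and $\pi=c\varepsilon t/2$, which is admissible by (7). It vanishes on $[1,n]$ with probability at least
$$(1-\pi/m)^{n+m}\ge e^{-2\pi n/m-2\pi}\ge1/(ed).$$
By (12), the SECO of $Q_1=Q(Y,t)$ is at least $c\varepsilon/8$, while that of $Q_0=Q(0,t)$ is zero. The testing bound applies.

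Suppose now that Condition $\mathcal F(C_0)$ fails for a large $C_0$. Thus $uM(\eta_0,u)>C_0n$ with $u=\ln(d^2/\varepsilon)$. It suffices to find an admissible $Y$ with
$$\mathbb EY_1\le\eta_0,\qquad\mathbb P(Y_1=\dots=Y_n=1)\ge e^{-u/2}=\sqrt\varepsilon/d, \tag{15}$$
because the testing bound then applies to $Q_1=Q(Y,1)$ and $Q_0=Q(1,1)$.

If $M_2\ge C_2M_1$, Proposition 2 gives (15) as soon as $C_0\ge8C_3$. Otherwise, put $C'=C_0/(1+C_2)$. There is then $x\in[1,u]$ with $m=\bar\alpha^{-1}(\eta_0e^{-x})\ge C'nx/u$.

If $m\le2n$, take the cluster sequence with parameters $m$ and $\pi=\eta_0e^{-x}/4$, and let $h=\lceil m/2\rceil$. This sequence equals one on $[1,n]$ when each interval $((r-1)h,rh]$, $0\le r\le\lceil n/h\rceil$, contains a start. There are at most $6n/m\le6u/(C'x)$ such intervals. Each contains a start, independently, with probability at least $\pi/4$. This gives (15) for large $C_0$.

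If $m>2n$, then $d^2\bar\alpha(2n)>\eta_0\varepsilon$, and we argue directly. Take the copy model with episodes of length $2n$ and $\kappa=\eta_0\varepsilon/32$. With probability at least $\kappa/2$, exactly one episode meets $[1,n]$ and it covers $[1,n]$. The law of the sample therefore dominates $\kappa/2$ times the average of the laws $\mathbb P^{ab}\in\mathcal P_n^0$ under which pixel $b$ always copies pixel $a$.

A uniformly consistent estimator has an entry above $1/2$ with probability tending to one under $\mathbb P^{ab}$, uniformly in $(a,b)$. It then has such an entry with probability at least $\kappa/2-o(1)$ under the copy model, where every $\mathrm{SECO}_t$ is at most $2\kappa+t$. This is a contradiction. ∎

## Appendix E. Inconsistency for a fixed process

The processes of Appendix D depend on $n$. The following example shows that a restriction on $k$ is needed even for one fixed process. As in the Markov example of Adamczak (2008), rarer states last longer.

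**Proposition 3.** *There is a stationary bivariate sequence with continuous margins and $\beta(m)=O(e^{-m})$, in a max-domain of attraction with $\mathrm{SECO}=1/2$, such that $\liminf_n\mathbb P\{\widehat{\mathrm{SECO}}=1\}>0$ whenever $k\le(\ln n)/2$.*

Geometric $\beta$-mixing implies Conditions $\mathcal A$ and $\mathcal B$ of Boulin et al. (2023a). For the second, as noted there, this is Proposition 4.4 of Berghaus, Bücher and Volgushev (2017).

*Proof.* Let $E_s^{(r)}$, for $s\in\mathbb Z$ and $r\in\{0,1,2\}$, be independent standard exponential variables. Define
$$X_i^{(r)}=\max\Big\{E_s^{(r)}-\frac{i-s}{(E_s^{(r)})^2}\ :\ s\le i\le s+E_s^{(r)}\Big\},\qquad\mathbf Z_i=\big(X_i^{(0)}\vee X_i^{(1)},\ X_i^{(0)}\vee X_i^{(2)}\big).$$
The maximum is almost surely over finitely many terms, and the margins are continuous. Resampling the past gives $\beta(m)\le6\sum_{h\ge m}e^{-h}$.

The term of age $h=i-s$ is present and exceeds $x$ with probability at most $e^{-(x\vee h)}$. When $h\le x$, this probability is at least $e^{-x-1/x}$. By independence, $\mathbb P(X_1^{(r)}>x)\sim xe^{-x}$. The law of $\mathbf Z_1$ is therefore attracted to
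$$H(x,y)=\exp\{-(e^{-x}+e^{-y}+e^{-(x\wedge y)})/2\},$$
for which $\mathrm{SECO}=1/2$. The centred maxima of the time series converge to the same $H$, because $\max_{1\le i\le n}X_i^{(r)}=\max_{1\le s\le n}E_s^{(r)}$ with probability tending to one.

Consider the largest of the $3n$ variables $E_s^{(r)}$ with $1\le s\le n$. With probability $1/(3e)$, it has $r=0$ and exceeds the second largest by more than one. With probability tending to one, it also exceeds $k$, has $s\le n-k$, and exceeds by more than one every variable with a nonpositive time index that is still active at time $1$. On the intersection of these events, the $k$ largest values of both coordinates occur at the times $s,\dots,s+k-1$. Hence $\widehat{\mathrm{SECO}}=1$. ∎
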